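\documentclass[review,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Jn}{\mathrm{J}}
\newcommand{\Jb}{\overline{\mathrm{J}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\De}{\Delta}
\newcommand{\WM}{W_{\mathrm{MMSE}}}
\newcommand{\Wr}[1]{W_{#1\text{-}\mathrm{MMSE}}}
\newcommand{\pd}{\noindent\hspace{2em}{\itshape Proof: }}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\begin{document}
\begin{frontmatter}

\title{The Exact Noise Threshold Below Which Rank Reduction Improves on the MMSE Estimator for Every Array Response Matrix}
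\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear minimum mean-square-error (MMSE) estimator for the model $\y=H\x+\sqrt{\ep}\n$ is usually built from an inexact copy of $H$. Reduced-rank estimators are then known to achieve lower mean-square-error (MSE) for certain ill-conditioned matrices, under conditions that involve the unknown $H$. We determine when they can do so for all matrices at once. Suppose that the entries of $H\in\R^{n\times m}$ are known up to independent Gaussian errors of variance $\tau^2$, and average the MSE over these errors. We prove that some data-dependent choice of rank improves on the MMSE estimator for every $H$ if and only if $\ep/\tau^2<\la_{n,m}$. The constant $\la_{n,m}$ is the root of an explicit Bessel function equation and lies between $2(m-1)/3$ and $2m/3$. We give a closed-form rank selection rule that is never worse than the MMSE estimator and is strictly better for every $H$ when $\ep/\tau^2<2(m-1)/3$. We also show that, at every noise level, the MMSE estimator, its fixed-rank versions and the truncated SVD estimator are strictly improved for every $H$ by an explicit clipping of their weights. The results hold in all dimensions $n\geq m\geq2$, with no assumption on the singular values of $H$.
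\end{abstract}

\begin{keyword}
robust linear estimation \sep reduced-rank estimation \sep rank selection \sep inadmissibility \sep Wiener filter
\end{keyword}
\end{frontmatter}

\section{Introduction}
The standard way to recover a random vector $\x$ from $\y=H\x+\sqrt{\ep}\n$ is the linear minimum mean-square-error (MMSE) estimator, or Wiener filter \cite{Kailath}. Its optimality requires the exact array response matrix $H$. When a perturbed matrix $H+\De H$ is used instead, it is often better to discard the weakest singular modes, which leads to the reduced-rank MMSE and truncated SVD estimators \cite{Scharf,Hua}.

Piotrowski and Yamada \cite{PY} gave an analytical explanation of this effect at high signal-to-noise ratio. They found sufficient conditions under which the reduced-rank estimators have lower mean-square-error (MSE), for an ill-conditioned $H$ with well-separated leading singular values and a small $\De H$. They named ridge regression and shrinkage as the next cases to study. Their conditions involve the singular values and singular vectors of $H$, so a user who holds only $H+\De H$ cannot check them. This leaves a basic question: \emph{can the rank be chosen from the available matrix so that rank reduction helps, whatever the true matrix is?}

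Other work answers different questions. Minimax designs optimize a worst-case criterion over an uncertainty set \cite{EM}. For inverse problems with a noisy operator there are oracle inequalities and convergence rates \cite{CH,HR,Spokoiny}. In regression, principal component truncation is known to be as good as ridge regression \cite{Dhillon}, and as all monotone spectral filters \cite{Kim}, up to constant factors. Etter and Ying \cite{EY} give conditions under which scalar shrinkage improves the inverse of a noisy matrix, with an optimal factor that depends on the unknown matrix. The closest decision-theoretic results known to us are the inadmissibility of the classical estimator in linear calibration \cite{KR,TsukumaCal} and the unbounded risk of plug-in rules in \cite{MPW}. These concern unregularized inversion. The MMSE estimator is already regularized and has finite risk.

We answer the question for perturbations with independent $N(0,\tau^2)$ entries, the law used in the case study of \cite{PY}. The main result, Theorem \ref{th:threshold}, states that such a choice of rank exists if and only if
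\[
\ep/\tau^2<\la_{n,m}.
\]
For square matrices, $\la_{m,m}$ is the solution of $I_{m/2}(\la)/I_{m/2-1}(\la)=1/2$, where $I_\nu$ is the modified Bessel function. In all dimensions, $\la_{n,m}$ is within $2/3$ of $2m/3$. Since $m\tau^2$ is the mean power of each entry of $\De H\x$, the noise power must be below about two thirds of the model error power.

The constructive results come from an upper bound, valid for every $H$, on the weight that should be given to a singular mode (Theorem \ref{th:ceiling}). It yields a closed-form rank selection rule (Theorem \ref{th:rank}). It also shows that all three estimators compared in \cite{PY}, and ridge estimators with insufficient loading, are inadmissible at every noise level (Theorem \ref{th:clip}).

Section \ref{sec:prelim} fixes the model, and Section \ref{sec:ceiling} gives the bound on the weights. The improved estimators are constructed in Section \ref{sec:gain}, and the threshold is determined in Section \ref{sec:threshold}. Section \ref{sec:example} revisits the example of \cite{PY}, and Section \ref{sec:conclusion} concludes. Proofs are in the appendices, and the published facts they use are collected in \ref{app:facts}.

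\section{Preliminaries}\label{sec:prelim}
\subsection{Stochastic Linear Model with Gaussian Perturbation}
Let $n\geq m\geq2$ and $\ep,\tau>0$. We consider
\begin{equation}\label{model}
\y=H\x+\sqrt{\ep}\n,\qquad G=H+\De H.
\end{equation}
The vectors $\x$ and $\n$ are uncorrelated, with zero means and covariance matrices $I_m$ and $I_n$. The matrix $H\in\R^{n\times m}$ is deterministic and unknown, with singular values $\ga_1\geq\dots\geq\ga_m\geq0$. The perturbation $\De H$ has independent $N(0,\tau^2)$ entries and is independent of $(\x,\n)$.

An estimator is a measurable function $W=W(G)\in\R^{m\times n}$, which may also depend on $\ep$ and $\tau$. The MSE of $W\y$ for a given $G$, and its mean over $\De H$, are
\begin{equation}\label{mse}
\Jn(W)=\|WH-I_m\|_F^2+\ep\|W\|_F^2,\qquad \Jb(H,W)=\E\,\Jn(W).
\end{equation}

\begin{definition}
An estimator $W$ \emph{dominates} $W'$ if $\Jb(H,W)\leq\Jb(H,W')$ for all $H\in\R^{n\times m}$, with strict inequality for some $H$. In this case $W'$ is \emph{inadmissible}. If the inequality is strict for every $H$, then $W$ \emph{strictly dominates} $W'$.
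\end{definition}

Write the singular value decomposition (SVD) of $G$ as $G=U\Sigma V^\top$, with $U=(u_1,\dots,u_n)$, $V=(v_1,\dots,v_m)$ and singular values $\si=(\si_1,\dots,\si_m)$. Almost surely $\si_1>\dots>\si_m>0$. For $i=1,\dots,m$ put
\begin{equation}
A=U^\top HV,\qquad \psi_i=A_{ii},\qquad \phi_i^2=\sum_{j=1}^mA_{ij}^2.
\end{equation}
By Fact \ref{f:svd}, we may take $(\si,U,V)$ to have density proportional to
\begin{equation}\label{density}
Q(\si)\exp\Big[\tau^{-2}\sum_{j=1}^m\big(\si_j\psi_j-\tfrac12\si_j^2\big)\Big],\qquad
Q(\si)=\prod_j\si_j^{n-m}\prod_{j<l}(\si_j^2-\si_l^2),
\end{equation}
with respect to Lebesgue measure in $\si$ and Haar measure in $U$ and $V$.

\subsection{Linear Estimation -- MMSE, $r$-MMSE, $r$-SVD and Ridge Estimators}
For an estimator $W=\sum_{i=1}^mw_iv_iu_i^\top$ with weights $w_i$, expanding \eqref{mse} gives
\begin{equation}\label{modes}
\Jn(W)=m+\sum_{i=1}^m\big[w_i^2(\phi_i^2+\ep)-2w_i\psi_i\big],
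\end{equation}
as in \cite{PY}. The ridge estimator of rank $r$ with loading $\eta\geq0$ has the weights
\begin{equation}\label{ridge}
w_i=\frac{\si_i}{\si_i^2+\eta}\quad(i\leq r),\qquad w_i=0\quad(i>r).
\end{equation}
The choice $\eta=0$ is the truncated SVD ($r$-SVD) estimator. The choice $\eta=\ep$ is the reduced-rank MMSE estimator $\Wr{r}$, and $\WM=\Wr{m}$. With
\[
x_i=\frac{\si_i}{\si_i^2+\ep},\qquad B_i=x_i^2(\phi_i^2+\ep)-2x_i\psi_i,
\]
we have
\begin{equation}\label{diff}
\Jn(\WM)-\Jn(\Wr{r})=\sum_{i>r}B_i.
\end{equation}
A \emph{rank rule} is a measurable function $r(G)\in\{0,1,\dots,m\}$.

\section{A Bound on the Optimal Weights Valid for Every $H$}\label{sec:ceiling}
In \eqref{modes}, $\psi_i$ is the useful signal carried by mode $i$, and the entries $A_{ij}$, $j\neq i$, describe leakage from the other modes. The following lemma shows that, on average, signal is always accompanied by leakage.

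\begin{lemma}\label{l:moments}
Let $a_i=\E[\psi_i\mid\si]$. For every $H$ and all distinct $i,j\leq m$:
\begin{enumerate}
\item[(i)] $\E\big[\psi_i\,\big|\,\si,|\psi_1|,\dots,|\psi_m|\big]=|\psi_i|\tanh(\si_i|\psi_i|/\tau^2)$;
\item[(ii)] $a_1\geq\dots\geq a_m\geq0$;
\item[(iii)] $\E[A_{ij}^2\mid\si]\geq\tau^2\max\{a_i,a_j\}/(\si_i+\si_j)$;
\item[(iv)] $\E[\phi_i^2\mid\si]=\E\big[\|Hv_i\|^2\,\big|\,\si\big]-(n-m)\tau^2a_i/\si_i$.
\end{enumerate}
\end{lemma}
\pd See \ref{app:moments}.

Facts like (i) and (ii) underlie the positive-part and order-preserving modifications of invariant estimators \cite{ST,Tsukuma}. The proof uses the standard device of integration by parts along rotations.

Inequality (iii) does not suffice in the ill-conditioned setting of \cite{PY}, because its consequence $\E[A_{ij}^2\mid\si]\geq\tau^2a_i/(\si_i+\si_j)$ says little when $\si_j$ is large. We therefore average over the large singular values and condition only on the small ones.

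\begin{definition}\label{d:kappa}
Fix a cutoff $t>\sqrt{\ep}$. Let $k$ be the number of singular values of $G$ greater than $t$, and let $\F$ be the $\sigma$-field generated by $k$ and $\si_{k+1},\dots,\si_m$. For $i>k$ define
\begin{equation}\label{kappa}
\kappa_i=\max\Big\{2\sqrt{\ep},\frac{\tau^2}{\si_i}\Big\}
+\sum_{j>k,\,j\neq i}\frac{\tau^2}{\si_i+\si_j}
+\frac{k\tau^2}{2(t+\tau\sqrt n)}.
\end{equation}
\end{definition}

\begin{theorem}\label{th:ceiling}
For every $H\in\R^{n\times m}$, almost surely, for all $i>k$,
\begin{equation}\label{ceiling}
\E[\phi_i^2\mid\F]+\ep>\kappa_i\,\E[\psi_i\mid\F].
\end{equation}
\end{theorem}
\pd See \ref{app:ceiling}.

\begin{remark}
By \eqref{modes}, the best $\F$-measurable weight for mode $i$ is $\E[\psi_i\mid\F]/(\E[\phi_i^2\mid\F]+\ep)$. It depends on $H$, but it is always below the observable number $1/\kappa_i$, and $1/\kappa_i<1/(2\sqrt\ep)$. The MMSE weight $x_i$ reaches $1/(2\sqrt\ep)$ at $\si_i=\sqrt\ep$. This is the point at which \cite{PY} located the largest benefit of rank reduction.
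\end{remark}

\section{Performance Gain for Every Array Response Matrix}\label{sec:gain}
\subsection{Rank Selection}
Let $\hat r$ be the largest minimizer of
\begin{equation}\label{criterion}
C(r)=\sum_{i=k+1}^rx_i(\kappa_ix_i-2),\qquad r=k,\dots,m,
\end{equation}
where $C(k)=0$. It is computed from $\si$ in $O(m^2)$ operations.

\begin{theorem}\label{th:rank}
For all $\ep,\tau>0$ and every $H\in\R^{n\times m}$,
\begin{equation}\label{dom}
\Jb(H,\Wr{\hat r})\leq\Jb(H,\WM).
\end{equation}
If $\ep/\tau^2<\max\{2(m-1)/3,\ m/2\}$, the inequality is strict for every $H$.
\end{theorem}
\pd See \ref{app:rank}.

The next proposition shows that the gain can be large. Put
\[
\nu^2=\ep+m\tau^2,\qquad M(H)=\sum_{i=1}^m\frac{\nu^2}{\ga_i^2+\nu^2},\qquad q=\frac nm.
\]
Thus $M(H)$ is the MSE of the Wiener filter that knows $H$, at noise power $\nu^2$.

\begin{proposition}\label{p:size}
Let $t=\sqrt\ep+\tau\sqrt m/2$.
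\begin{enumerate}
\item[(i)] There is an absolute constant $C_0$ such that $\Jb(H,\Wr{\hat r})\leq C_0q^3M(H)$ for all $H$, $\ep$ and $\tau$.
\item[(ii)] If $n=m$, and $\tau$ and $H\neq0$ are fixed, then $\liminf_{\ep\to0}\sqrt\ep\,\Jb(H,\WM)>0$.
\end{enumerate}
\end{proposition}
\pd See \ref{app:size}.

Hence, for every nonzero square $H$, the MSE of the MMSE estimator diverges as the noise vanishes, while that of $\Wr{\hat r}$ stays bounded.

\subsection{Inadmissibility at Every Noise Level}
A mode may also be attenuated instead of discarded. Given an estimator $W$ of the form \eqref{ridge}, let $W^c$ have the weights $w_i$ for $i\leq k$ and $\min\{w_i,1/\kappa_i\}$ for $i>k$.

\begin{theorem}\label{th:clip}
Let $W$ be given by \eqref{ridge} with a fixed rank $1\leq r\leq m$. For every $H$,
\begin{equation}\label{clip}
\Jb(H,W)\geq\Jb(H,W^c)+\ep\,\E\sum_{i>k}(w_i-1/\kappa_i)_+^2.
\end{equation}
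If $0\leq\eta<\ep+(m-1)\tau^2$, then $W^c$ strictly dominates $W$. In particular, the MMSE, $r$-MMSE and $r$-SVD estimators are inadmissible for all $\ep,\tau>0$.
\end{theorem}
\pd See \ref{app:clip}.

\begin{remark}
We have $\kappa_i\leq2\sqrt\ep+m\tau^2/\si_i\leq\si_i+\nu^2/\si_i$, so no clipping occurs when $\eta\geq\ep+m\tau^2$. The value $\eta=\ep+m\tau^2$ is the familiar loading obtained by treating $\De H\x$ as additional noise.
\end{remark}

\begin{remark}
For fixed $t$, $\kappa_i$ increases with $\tau$, and \eqref{ceiling} remains true when $\kappa_i$ is decreased. Theorems \ref{th:rank} and \ref{th:clip} therefore remain valid if $\tau$ is only a lower bound on the true standard deviation of the entries of $\De H$.
\end{remark}

\section{The Exact Threshold}\label{sec:threshold}
\subsection{Objectives}
Attenuation improves on the MMSE estimator at every noise level, whereas Theorem \ref{th:rank} guarantees strict improvement only for small $\ep/\tau^2$. We now show that some such restriction is necessary, and we find it exactly. The impossibility statement covers all estimators
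\begin{equation}\label{proj}
P(G)\,\WM,\qquad P(G)\text{ an orthogonal projection in }\R^m,
\end{equation}
with $P$ measurable. Rank rules are the special case $P=\sum_{i\leq r(G)}v_iv_i^\top$.

\subsection{Results}
For integers $d\geq2$ let
\begin{equation}\label{T}
T_d(z)=\sqrt z\,\frac{I_{d/2}(\sqrt z)}{I_{d/2-1}(\sqrt z)}\quad(z>0),\qquad T_d(0)=0.
\end{equation}

\begin{lemma}\label{l:root}
The function
\begin{equation}\label{root}
F(\la)=m-2\la+T_{n+2}\Big(\la^2+\frac{n-m}{2}\la\Big),\qquad\la>0,
\end{equation}
has a unique zero $\la_{n,m}$. It is positive to the left of $\la_{n,m}$ and negative to the right, and $m/2<\la_{n,m}<2m/3$.
\end{lemma}
\pd See \ref{app:root}.

The obstruction to rank reduction will be a perfectly conditioned matrix. For such a matrix, the signal in one mode is smallest when the other singular values of $G$ vanish.

\begin{lemma}\label{l:stiefel}
If all singular values of $H$ equal $h>0$, then $\si_ia_i\geq\tau^2T_n(h^2\si_i^2/\tau^4)$ for $i=1,\dots,m$.
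\end{lemma}
\pd See \ref{app:stiefel}.

\begin{theorem}\label{th:threshold}
Let $n\geq m\geq2$.
\begin{enumerate}
\item[(i)] If $\ep/\tau^2<\la_{n,m}$, there is a rank rule $r$, depending on $G$ only through $\si$, such that $\Wr{r}$ strictly dominates $\WM$.
\item[(ii)] If $\ep/\tau^2\geq\la_{n,m}$, no estimator \eqref{proj} dominates $\WM$. More precisely, there is $h=h(n,m,\ep,\tau)>0$ with the following property. If $P(G)\neq I_m$ on a set of positive Lebesgue measure, then
\[
\Jb(H,P\WM)>\Jb(H,\WM)
\]
for some $H$ whose singular values all equal $h$.
\end{enumerate}
Moreover, $2(m-1)/3\leq\la_{n,m}<2m/3$.
\end{theorem}
\pd See \ref{app:threshold}.

\begin{remark}
Theorem \ref{th:rank} thus covers all feasible values of $\ep/\tau^2$ except an interval of length less than $2/3$. The rule used to prove (i) sets $r=0$ on a small open set of spectra and $r=m$ elsewhere. It locates the threshold, and we do not claim that its gain is large.
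\end{remark}

\begin{remark}
Suppose that $G$ is the least-squares estimate from $N\geq m$ training vectors, collected in $X\in\R^{m\times N}$ with $XX^\top=NI_m$, and received in white Gaussian noise of the same power $\ep$. Then $\ep/\tau^2=N>\la_{n,m}$. So no rank rule is uniformly beneficial if training noise is the only source of model error. Clipping still is.
\end{remark}

\subsection{Case Study: Square $H$}
For $n=m$, Fact \ref{f:bessel}(c) gives $F(\la)=\la^2/T_m(\la^2)-2\la$. Hence a dominating rank rule exists if and only if
\begin{equation}\label{square}
\frac{I_{m/2}(\ep/\tau^2)}{I_{m/2-1}(\ep/\tau^2)}<\frac12.
\end{equation}
The first thresholds are as follows.
\begin{center}
\begin{tabular}{l|cccc}\toprule
$m$&2&3&4&5\\\midrule
$\la_{m,m}$&1.16&1.80&2.45&3.10\\
$2m/3$&1.33&2.00&2.67&3.33\\\bottomrule
\end{tabular}
\end{center}

\section{Numerical Example}\label{sec:example}
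We evaluate the formulas on the example of \cite{PY}. There $n=m=4$, $\tau=0.01$, $\ep=4.928\cdot10^{-4}$ and $\si\approx(3.894,\,2.435,\,0.934,\,0.022)$. For the particular $H$ used there, rank $3$ has lower MSE than rank $4$.

Here $\ep/\tau^2\approx4.93>\la_{4,4}$. By Theorem \ref{th:threshold}, no rank rule can extend this advantage to all matrices, so an assumption on $H$, such as the ill-conditioning in \cite{PY}, is necessary. Theorem \ref{th:clip} needs no such assumption. With $t=\sqrt\ep+\tau\sqrt m/2\approx0.0322$ we get $k=3$ and $\kappa_4\approx0.0473$, and the last weight is lowered from $22.5$ to $21.2$.

Now let $\ep=10^{-6}$, so that $t=0.011$. Then $\Wr{\hat r}$ strictly dominates $\WM$. For the same three leading singular values, \eqref{criterion} selects rank $3$ when $\si_4$ is below approximately $0.0083$, and rank $4$ otherwise.

\section{Conclusion}\label{sec:conclusion}
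Under Gaussian model error, rank reduction can improve on the MMSE estimator for every array response matrix exactly when $\ep/\tau^2<\la_{n,m}$. A closed-form rule achieves this on nearly the whole range, and clipping the weights gives a uniform improvement at every noise level. These guarantees concern the MSE averaged over $\De H$, not each realization of it. We do not claim that the improved estimators are admissible. Finding an admissible estimator that dominates $\WM$, and treating correlated or non-Gaussian perturbations, remain open.

\appendix
\section{Proof of Lemma \ref{l:moments}}\label{app:moments}
Dividing $H,G,\sqrt\ep,\sqrt\eta$ and $t$ by $\tau$, and multiplying $W$ by $\tau$, leaves the MSE unchanged. \emph{In all appendices we therefore take $\tau=1$.}

By \eqref{density}, the law $\mu_{H,\si}$ of $A$ given $\si$ has density proportional to $\exp(\sum_l\si_lA_{ll})$ with respect to the invariant probability measure on the orbit $\{O_1^\top HO_2:O_1\in O(n),\,O_2\in O(m)\}$. This invariant measure is preserved when columns of $A$ change sign. So, given $\si$ and all $|\psi_l|$, the two signs of $\psi_i$ have probabilities proportional to $e^{\pm\si_i|\psi_i|}$. This proves (i) and $a_i\geq0$.

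Put $\ell_{ij}=\E[A_{ij}^2\mid\si]$ and $c_{ij}=\E[A_{ij}A_{ji}\mid\si]$. An infinitesimal rotation $\partial$ of columns $i$ and $j$ acts by
\[
\partial A_{ii}=A_{ij},\qquad\partial A_{ij}=-A_{ii},\qquad\partial A_{jj}=-A_{ji}.
\]
The invariant integral of $\partial\big(A_{ij}\exp\sum_l\si_lA_{ll}\big)$ is zero. This gives the first identity below. Rotating rows $i$ and $j$, with $A_{ji}$ in place of $A_{ij}$, gives the second:
\begin{equation}\label{ward}
a_i=\si_i\ell_{ij}-\si_jc_{ij},\qquad a_i=\si_i\ell_{ji}-\si_jc_{ij}.
\end{equation}
Hence $\ell_{ij}=\ell_{ji}$, and $|c_{ij}|\leq\ell_{ij}$ by the Cauchy--Schwarz inequality. Exchanging $i$ and $j$ gives $a_j=\si_j\ell_{ij}-\si_ic_{ij}$. So both $a_i$ and $a_j$ are at most $(\si_i+\si_j)\ell_{ij}$, which is (iii). Also $a_i-a_j=(\si_i-\si_j)(\ell_{ij}+c_{ij})$, which gives (ii).

For $j>m$, rotating rows $i$ and $j$ gives $a_i=\si_i\ell_{ji}$. Part (iv) now follows from $\|Hv_i\|^2=\sum_{j=1}^nA_{ji}^2$.

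\section{Proof of Theorem \ref{th:ceiling}}\label{app:ceiling}
We work on the event in $\F$ on which $k$ has a given value, and fix $i>k$. Put $\rho=t+\sqrt n$ and $S=\sum_{j>k,\,j\neq i}(\si_i+\si_j)^{-1}$. For $\xi\geq t$ define
\[
p(\xi)=\frac1{\xi^2-t^2+8\rho\sqrt n},\qquad f(\xi)=(\xi-t)p(\xi),\qquad g(\xi)=\frac{8\rho\sqrt n}{\xi+t}\,p(\xi).
\]
Then $p$ is positive and decreasing, $f,g\geq0$, $f(t)=0$, and $f(\xi)+g(\xi)=1/(\xi+t)$. Write $p_j,f_j,g_j$ for the values at $\si_j$, $j\leq k$. The proof has four parts.

\paragraph{Splitting the leakage}
Since $\si_i\leq t$, Lemma \ref{l:moments}(iii) gives $\E[A_{ij}^2\mid\si]\geq f_ja_j+g_ja_i$ for $j\leq k$. Using it also for $j>k$, we obtain
\[
\E[\phi_i^2\mid\si]\geq\E\Big[\psi_i^2+S\psi_i+\sum_{j\leq k}(f_j\psi_j+g_j\psi_i)\,\Big|\,\si\Big].
\]
Let $\G$ be generated by $\F$ and $|\psi_i|$, and define the $\G$-measurable variables
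\[
\alpha=|\psi_i|\tanh(\si_i|\psi_i|),\qquad
Y_1=\E\Big[\sum_{j\leq k}f_j\psi_j\,\Big|\,\G\Big],\qquad
Y_2=\E\Big[\sum_{j\leq k}g_j\,\Big|\,\G\Big].
\]
By Lemma \ref{l:moments}(i), $\E[\psi_i\mid\si,|\psi_i|]=\alpha$ and $Y_1\geq0$. Clearly $Y_2\geq0$. The tower property gives
\begin{equation}\label{split}
\E[\phi_i^2\mid\F]\geq\E[\psi_i^2+S\alpha+Y_1+\alpha Y_2\mid\F],\qquad
\E[\psi_i\mid\F]=\E[\alpha\mid\F].
\end{equation}

\paragraph{Integration by parts in the large singular values}
This step uses the method of Stein \cite{Stein}. Condition on $\F$, $U$ and $V$, which fixes $A$ and refines $\G$. The density of $(\si_1,\dots,\si_k)$ on $\si_1>\dots>\si_k>t$ is then proportional to \eqref{density}. Its product with $f_j$ vanishes at both ends of the range of $\si_j$, because $Q$ vanishes when two singular values meet, $f(t)=0$, and the density has Gaussian decay. Integrating by parts in each $\si_j$ gives
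\begin{equation}\label{stein}
Y_1=\E\Big[\sum_{j\leq k}\big(\si_jf_j-f'(\si_j)-f_j\,\partial_j\log Q\big)\,\Big|\,\G\Big],
\end{equation}
where
\[
\partial_j\log Q=\frac{n-m}{\si_j}+\sum_{l\neq j}\Big(\frac1{\si_j-\si_l}+\frac1{\si_j+\si_l}\Big).
\]
Each term is integrable, since $Q$ cancels its denominator.

We have $f'(\si_j)\leq p_j$ and $f_j/\si_j\leq p_j$. For $l>k$ we have $f_j/(\si_j\pm\si_l)\leq p_j$, because $\si_l\leq t$. For $j<l\leq k$ we have $p_j\leq p_l$, so $f_j-f_l\leq(\si_j-\si_l)p_j$ and $f_j+f_l\leq(\si_j+\si_l)p_l$. The pair $\{j,l\}$ therefore contributes
\[
\frac{f_j-f_l}{\si_j-\si_l}+\frac{f_j+f_l}{\si_j+\si_l}\leq p_j+p_l.
\]
The total coefficient of $p_j$ in these bounds is $1+(n-m)+2(m-k)+(k-1)\leq2n$. Thus
\begin{equation}\label{Y1}
Y_1\geq\E\Big[\sum_{j\leq k}p_j\big(\si_j(\si_j-t)-2n\big)\,\Big|\,\G\Big].
\end{equation}

\paragraph{The inequality $Y_1+\rho Y_2\geq k/2$}
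Let $\xi\geq t$ and $\zeta=\xi-t$. Using $1/b-1\geq1-b$ for $b>0$, we find
\begin{align*}
\frac2{p(\xi)}\Big[p(\xi)(\xi\zeta-2n)+\rho g(\xi)-\frac12\Big]
&=\zeta^2-4n+8\rho\sqrt n\Big(\frac{2\rho}{\xi+t}-1\Big)\\
&\geq\zeta^2-4n+4\sqrt n\,(2\sqrt n-\zeta)\\
&=(\zeta-2\sqrt n)^2\geq0.
\end{align*}
With \eqref{Y1}, this gives $Y_1+\rho Y_2\geq k/2$. Since $Y_1,Y_2\geq0$ and $k/(2\rho)\leq\sqrt n$,
\begin{equation}\label{large}
Y_1+\alpha Y_2\geq\frac k{2\rho}\min\{\alpha,\rho\}\geq\frac{k\alpha}{2\rho}-\sqrt n\,(\alpha-\rho)_+.
\end{equation}

\paragraph{The diagonal term}
We claim that
\begin{equation}\label{self}
\psi_i^2+\ep>\alpha\max\{2\sqrt\ep,1/\si_i\}+\sqrt n\,(\alpha-\rho)_+.
\end{equation}
This is clear if $\psi_i=0$. Otherwise $|\psi_i|>\alpha$, and $\rho\geq\sqrt\ep+\sqrt n$ gives
\[
\psi_i^2+\ep-2\sqrt\ep\,\alpha>(\alpha-\sqrt\ep)^2\geq\sqrt n\,(\alpha-\rho)_+.
\]
Next let $b=\tanh(\si_i|\psi_i|)$. Then
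\[
\si_i|\psi_i|=\sum_{l\geq0}\frac{b^{2l+1}}{2l+1}\geq\sum_{l\geq0}\frac{b^{2l+1}}{3^l}=\frac b{1-b^2/3}.
\]
Multiplying by $|\psi_i|(1-b^2/3)/\si_i$ and using $\alpha^2\geq4\rho(\alpha-\rho)$ gives
\[
\psi_i^2-\alpha/\si_i\geq\alpha^2/3\geq\sqrt n\,(\alpha-\rho)_+.
\]
As $\ep>0$, this proves \eqref{self}. Adding \eqref{large} and \eqref{self} and inserting the result into \eqref{split} yields \eqref{ceiling}.

\section{Proof of Theorem \ref{th:rank}}\label{app:rank}
The rank $\hat r$ and the numbers $x_i,\kappa_i$ for $i>k$ are $\F$-measurable. Let $\bar a_i=\E[\psi_i\mid\F]$ and $\bar a_{m+1}=0$. By Lemma \ref{l:moments}(ii), this sequence is nonincreasing. On $\{\hat r<m\}$, Theorem \ref{th:ceiling} and summation by parts give
\[
\E\Big[\sum_{i>\hat r}B_i\,\Big|\,\F\Big]>\sum_{i>\hat r}x_i(\kappa_ix_i-2)\bar a_i
=\sum_{l>\hat r}\big(C(l)-C(\hat r)\big)(\bar a_l-\bar a_{l+1})\geq0.
\]
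By \eqref{diff}, this proves \eqref{dom}, with strict inequality whenever $\{\hat r<m\}$ has positive probability. Both sides are finite because $x_i\leq1/(2\sqrt\ep)$.

For every $H$ the density of $\si$ is positive on $\si_1>\dots>\si_m>0$. It therefore suffices to find a nonempty open set on which $k=0$ and $C(m)>0=C(0)$. Fix $\si_1<t$ and let $\si_2,\dots,\si_m\to0$. Then $C(m)\geq x_1(\kappa_1x_1-2)-2\sum_{i\geq2}x_i$, the last sum tends to zero, and
\[
\kappa_1x_1\longrightarrow\frac{\max\{2\sqrt\ep\,\si_1,1\}+m-1}{\si_1^2+\ep}.
\]
If $\ep<2(m-1)/3$, this limit exceeds $2$ at $\si_1=\sqrt\ep/2$. If $\ep<m/2$, it exceeds $2$ for small $\si_1$. Continuity provides the open set.

\section{Proof of Proposition \ref{p:size}}\label{app:size}
\paragraph{Part (i)}
We have $\nu/2\leq t\leq2\nu$ and $\rho=t+\sqrt n\leq3\sqrt q\,\nu$. For $i,j>k$ we have $\si_i+\si_j\leq2\rho$. Since $m-1\geq m/2$,
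\[
\kappa_i\geq2\sqrt\ep+\frac{m-1}{2\rho}\geq\frac{2\ep}\nu+\frac m{12\sqrt q\,\nu}\geq\frac\nu{12\sqrt q}=:\kappa_0.
\]
From $C(\hat r)\leq0$ we get $\kappa_0\sum x_i^2\leq2\sum x_i$, with sums over $k<i\leq\hat r$. The Cauchy--Schwarz inequality then gives
\[
\nu^2\sum_{k<i\leq\hat r}x_i^2\leq4\nu^2(m-k)/\kappa_0^2=576\,q(m-k).
\]
Let $\beta_i=\nu^2/(\si_i^2+\nu^2)$, so that $\sum_i\beta_i=M(G)$. For $i>k$ we have $\beta_i\geq1/5$. For $i\leq k$ we have $\nu^2x_i^2\leq5\beta_i$ and $0\leq1-x_i\si_i\leq\beta_i$. Hence $W=\Wr{\hat r}$ satisfies
\[
\|WG-I_m\|_F^2\leq5M(G),\qquad\nu^2\|W\|_F^2\leq2880\,qM(G).
\]
Put $\delta=\|\De H\|_2$. Then $\Jn(W)\leq2\|WG-I_m\|_F^2+(2\delta^2+\ep)\|W\|_F^2$. Since $|\ga_i-\si_i|\leq\delta$, we also have $M(G)\leq2(1+\delta^2/\nu^2)M(H)$. So $\Jn(W)$ is at most an absolute constant times $q(1+\delta^2/\nu^2)^2M(H)$. Taking expectations, with Fact \ref{f:norm} and $n\leq q\nu^2$, proves (i).

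\paragraph{Part (ii)}
By \eqref{modes}, $\Jn(\WM)\geq x_m^2A_{m1}^2$. Multiply the density \eqref{density} by $A_{m1}^2$ and integrate over $U$ and $V$. For $n=m$ and $H\neq0$, the result is continuous and positive on $\si_1>\dots>\si_m\geq0$, and it does not depend on $\ep$. It is bounded below on the compact box $2(m-j)\leq\si_j\leq2(m-j)+1$, $j=1,\dots,m$. The claim follows from
\[
\int_0^1\frac{\xi^2\,d\xi}{(\xi^2+\ep)^2}\sim\frac\pi{4\sqrt\ep},\qquad\ep\to0.
\]

\section{Proof of Theorem \ref{th:clip}}\label{app:clip}
Let $i>k$ and $w_i>1/\kappa_i$, and put $b_i=\E[\phi_i^2\mid\F]+\ep$. Clipping lowers the conditional mean of the $i$-th term of \eqref{modes} by
\[
(w_i-1/\kappa_i)\big[(w_i+1/\kappa_i)b_i-2\E[\psi_i\mid\F]\big]\geq(w_i-1/\kappa_i)^2b_i,
\]
where we used Theorem \ref{th:ceiling}. Each term of \eqref{modes} is at least $-1$, so we may take expectations even if $\Jb(H,W)=\infty$. As $b_i\geq\ep$, this gives \eqref{clip}. The weights of $W^c$ are bounded, so $\Jb(H,W^c)<\infty$.

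Now take $\si_1=\sqrt\ep<t$ and let $\si_2,\dots,\si_m\to0$. The limit of $w_1\kappa_1$ is at least $(2\ep+m-1)/(\ep+\eta)$, which exceeds $1$ when $\eta<\ep+m-1$. Clipping then occurs on a nonempty open set of spectra, so the last term of \eqref{clip} is positive for every $H$.

\section{Proof of Lemma \ref{l:root}}\label{app:root}
Clearly $F>0$ on $(0,m/2]$. By Fact \ref{f:bessel}, $0<T_{n+2}'\leq1/(n+2)$. So, on $(0,2m/3]$,
\[
F'(\la)\leq-2+\frac{2\la+(n-m)/2}{n+2}<0.
\]
Let $\la\geq2m/3$, which means $\la/2\leq2\la-m$. Put $z=\la(n+2\la-m)/2$ and $T=T_{n+2}(z)$. By Fact \ref{f:bessel}(c) and (d),
\[
T(n+T)<T_n(z)(n+T)=z\leq(2\la-m)(n+2\la-m).
\]
Hence $T<2\la-m$, that is, $F(\la)<0$. The lemma follows.

\section{Proof of Lemma \ref{l:stiefel}}\label{app:stiefel}
Given $\si$, the matrix $O=A/h$ has orthonormal columns. Its density with respect to the uniform law is proportional to $\exp(\sum_j\theta_jO_{jj})$, where $\theta_j=h\si_j$. This is a matrix von Mises--Fisher law \cite{KM}.

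Write the $i$-th column of $O$ as $o=\xi e_i+\sqrt{1-\xi^2}\,\omega$, where $\omega$ is a unit vector orthogonal to $e_i$. Under the uniform law, $\xi$ and $\omega$ are independent, and given $o$ the remaining columns form a uniform orthonormal frame $O'$ in $o^\perp$. Integrating out $O'$ produces the factor
\[
\Phi(o)=\int\exp\tr(K^\top O')\,dO',\qquad K=(I_n-oo^\top)\,(\theta_je_j)_{j\neq i}.
\]
By invariance, $\Phi(o)$ is a fixed function of the singular values of $K$. This function is even and convex in each argument, hence nondecreasing in each on $[0,\infty)$. With $\Theta=\mathrm{diag}(\theta_j)_{j\neq i}$ and $\omega'=(\omega_j)_{j\leq m,\,j\neq i}$,
\[
K^\top K=\Theta\big(I_{m-1}-(1-\xi^2)\omega'\omega'^\top\big)\Theta.
\]
This matrix is nondecreasing in $|\xi|$ in the positive semidefinite order. So the singular values of $K$, and the mean of $\Phi$ over $\omega$, are nondecreasing functions of $|\xi|$.

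Let $\pi_0$ be the law of $\xi$ when $o$ has density proportional to $e^{\theta_i\xi}$ on the sphere. We have shown that the actual law of $\xi$ is $\pi_0$ reweighted by a nondecreasing function of $|\xi|$. Under both laws, the conditional mean of $\xi$ given $|\xi|$ is $|\xi|\tanh(\theta_i|\xi|)$, which is also nondecreasing. Two nondecreasing functions of one random variable have nonnegative covariance, so the reweighting cannot lower the mean of $\xi$. By Fact \ref{f:bessel}(a),
\[
\si_ia_i=\theta_i\,\E[\xi\mid\si]\geq\theta_i\int\xi\,d\pi_0=T_n(\theta_i^2).
\]

\section{Proof of Theorem \ref{th:threshold}}\label{app:threshold}
Put
\[
c=n-m+2\ep,\qquad z_0=\ep c/2,\qquad D(z)=n+T_{n+2}(z).
\]
By Fact \ref{f:bessel}, $T_n(z)D(z)=z$, and both $T_n$ and $D$ are strictly concave with positive derivatives. Since $F(\ep)=D(z_0)-c$, Lemma \ref{l:root} gives
\begin{equation}\label{equiv}
\ep<\la_{n,m}\iff D(z_0)>c\iff T_n(z_0)<\ep/2.
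\end{equation}
Lemma \ref{l:moments}(iv) gives
\begin{equation}\label{EB}
\E[B_i\mid\si]=\frac{x_i^2}{\si_i^2}\Big(\si_i^2\,\E\big[\|Hv_i\|^2+\ep\,\big|\,\si\big]-(c+2\si_i^2)\,\si_ia_i\Big).
\end{equation}
Part (i) will follow from the tangent to $T_n$ at $z_0$, and part (ii) from the tangent to $D$ at the same point.

\paragraph{Part (i): a spectrum at which truncation helps for every $H$}
By concavity and \eqref{equiv}, $0<T_n'(z_0)\leq T_n(z_0)/z_0<1/c$. So there is $s>0$ with $T_n'(z_0)=1/(c+2s)$. For all $z\geq0$,
\begin{equation}\label{tangent}
T_n(z)<\frac\ep2+\frac{z-z_0}{c+2s}=\frac{z+\ep s}{c+2s}.
\end{equation}
Let $\Gamma(H,\si)$ be the mean of $\sum_iB_i$ under $\mu_{H,\si}$. It is defined and continuous for all $H$ and all $\si\in[0,\infty)^m$.

Consider $\si^\circ=(\sqrt s,0,\dots,0)$. There $B_i=0$ for $i\geq2$, and \eqref{EB} holds for $i=1$ by continuity. Given $v_1$, the vector $u_1$ has density proportional to $\exp(\sqrt s\,u_1^\top Hv_1)$ on the sphere. Writing $\E^\circ$ for the mean at $\si^\circ$ and $Z=s\|Hv_1\|^2$, Fact \ref{f:bessel}(a) gives $\sqrt s\,a_1=\E^\circ T_n(Z)$. By \eqref{tangent},
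\begin{equation}\label{positive}
\Gamma(H,\si^\circ)=\frac{x_1^2}s\,\E^\circ\big[Z+\ep s-(c+2s)T_n(Z)\big]>0\quad\text{for every }H.
\end{equation}

\paragraph{Part (i): uniformity in $H$}
Consider spectra $\si_1>\dots>\si_m>0$ with $\sqrt s/2\leq\si_1\leq2\sqrt s$. By Lemma \ref{l:moments}(ii) and $\E[\phi_1^2\mid\si]\geq a_1^2$,
\[
\Gamma(H,\si)\geq x_1^2a_1^2-2a_1\sum_ix_i\geq a_1\big(x_1^2a_1-m/\sqrt\ep\big).
\]
Since $x_1$ is bounded away from zero, this is positive once $a_1$ exceeds a constant.

Let $L(\si)=\log\iint\exp(\sum_i\si_i\,u_i^\top Hv_i)\,dU\,dV$, with Haar probability measures. The function $L$ is convex and even in each variable, with $L(0)=0$ and $\partial_iL=a_i$. The Haar mean of $(u_1^\top Hv_1)^2$ is $\|H\|_F^2/(nm)$. Using $\cosh\xi\geq1+\xi^2/2$, we get
\[
m\si_1a_1\geq\sum_i\si_ia_i\geq L(\si)\geq L(\si_1,0,\dots,0)\geq\log\Big(1+\frac{\si_1^2\|H\|_F^2}{2nm}\Big).
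\]
Hence there is $R<\infty$ such that $\Gamma(H,\si)>0$ for all these spectra whenever $\|H\|_F>R$. On the compact set $\|H\|_F\leq R$, continuity extends \eqref{positive} to a neighborhood of $\si^\circ$ that does not depend on $H$.

So there is a nonempty open set $\Omega\subset\{\si_1>\dots>\si_m>0\}$ on which $\Gamma(H,\si)>0$ for every $H$. Take $r=0$ on $\Omega$ and $r=m$ elsewhere. By \eqref{diff}, the MSE decreases by $\E[\Gamma(H,\si)\mathbf 1_\Omega(\si)]>0$ for every $H$.

\paragraph{Part (ii): a matrix for which every deletion is harmful}
Now $D(z_0)\leq c$. As $D$ is concave and $D(0)>0$, we have $0<D'(z_0)<D(z_0)/z_0\leq2/\ep$. So there is $h>0$ with $D'(z_0)=2/(h^2+\ep)$. For $z\neq z_0$, strict concavity gives
\[
D(z)<c+\frac{2(z-z_0)}{h^2+\ep}=\frac{ch^2+2z}{h^2+\ep}.
\]
Substituting $z=h^2\si_i^2$ and $D(z)=z/T_n(z)$, we obtain
\[
\si_i^2(h^2+\ep)<(c+2\si_i^2)\,T_n(h^2\si_i^2).
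\]
Let all singular values of $H$ equal $h$, so that $\|Hv_i\|=h$. Then \eqref{EB} and Lemma \ref{l:stiefel} show that
\begin{equation}\label{negative}
\E[B_i\mid\si]<0\quad\text{for all }i,\text{ almost surely.}
\end{equation}

\paragraph{Part (ii): arbitrary projections}
Draw $H$ uniformly from the orbit of matrices whose singular values all equal $h$. Given $(\si,U,V)$, the matrix $A$ has the law $\mu_{H,\si}$, which is the same for every $H$ in the orbit. Let $X\in\R^{m\times n}$ have diagonal $(x_1,\dots,x_m)$ and zeros elsewhere, and put $\Pi=V^\top(I_m-P(G))V$. From \eqref{mse},
\[
\Jn(\WM)-\Jn(P\WM)=\tr(\Pi N),\qquad N=X(AA^\top+\ep I_n)X^\top-2XA.
\]
We have $N_{ii}=B_i$. Negating both row $i$ and column $i$ of $A$ preserves $\mu_{H,\si}$ and negates $N_{ij}$ for $j\neq i$. Therefore
\[
\E[\tr(\Pi N)\mid\si,U,V]=\sum_i\Pi_{ii}\,\E[B_i\mid\si].
\]
The entries $\Pi_{ii}$ are nonnegative, and their sum is at least $1$ when $P\neq I_m$. By \eqref{negative}, the mean of $\Jb(H,\WM)-\Jb(H,P\WM)$ over the orbit is negative if $P\neq I_m$ on a set of positive measure. It is then negative for some $H$ in the orbit. If $P=I_m$ almost everywhere, the two estimators have the same MSE. This proves (ii).

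Finally, $\la_{n,m}<2m/3$ by Lemma \ref{l:root}. Theorem \ref{th:rank} and part (ii) together force $\la_{n,m}\geq2(m-1)/3$.

\section{Known Results Used}\label{app:facts}
\begin{fact}[\cite{ER}]\label{f:svd}
Up to a constant factor, Lebesgue measure on $\R^{n\times m}$, $n\geq m$, is the image of $Q(\si)\,d\si\,dU\,dV$ under $(\si,U,V)\mapsto U\Sigma V^\top$. Here $\si_1>\dots>\si_m>0$, $Q$ is given in \eqref{density}, and $dU,dV$ are Haar measures on $O(n)$ and $O(m)$.
\end{fact}

\begin{fact}\label{f:bessel}
Let $d\geq2$ and let $T_d$ be given by \eqref{T}.
\begin{enumerate}
\item[(a)] If $u$ has density proportional to $e^{b^\top u}$ on the unit sphere of $\R^d$, then $\E[b^\top u]=T_d(\|b\|^2)$ \cite{MJ}.
\item[(b)] $T_d(z)=\sum_{l\geq1}2z/(z+j_l^2)$, where $j_l$ are the positive zeros of the Bessel function $J_{d/2-1}$ \cite{Watson}. Thus $T_d'>0$ and $T_d''<0$ on $[0,\infty)$.
\item[(c)] $T_d(z)\big(d+T_{d+2}(z)\big)=z$, by the three-term recurrence \cite{Watson}. Thus $T_d'(0)=1/d$.
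\item[(d)] $T_{d+2}(z)<T_d(z)$ for $z>0$. This is the Tur\'an inequality $I_{d/2-1}I_{d/2+1}<I_{d/2}^2$ \cite{TN}.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{DS}]\label{f:norm}
If $Z\in\R^{n\times m}$ has independent standard normal entries, then $\Pr(\|Z\|_2>\sqrt n+\sqrt m+\xi)\leq e^{-\xi^2/2}$ for $\xi\geq0$. In particular, for $n\geq m$, $\E\|Z\|_2^4$ is at most an absolute constant times $n^2$.
\end{fact}

\end{document}
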